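# Quantum Channel Capacity with Side Information on the Transmitted State

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much faster can a pure state be sent through a noisy channel if the sender has many copies of it, or knows it? We answer this for every finite-dimensional memoryless channel, with forward communication and any rate of entanglement assistance, when the state is Haar distributed on the whole block of message qubits. Without entanglement there is no gain: the optimal rate is the quantum capacity. In general we determine the regularised tradeoff region of qubits, classical bits and net ebits, with an exponential strong converse. A known qubit costs exactly half an unknown qubit plus half an ebit. Holding $2^{n\kappa}$ copies is as good as knowing $n\kappa$ of the qubits, whether or not the spare copies must be preserved.

We also show that the unassisted remote state preparation capacity of Bennett *et al.*, defined for products of $d$-dimensional states, tends to the quantum capacity as $d\to\infty$. The same limit holds for known superpositions of $N$ basis states as $N\to\infty$.

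## I. Quantum messages with side information

Schumacher compression [1] has the same optimal rate whether the encoder receives one specimen of the source state (*blind*) or its description (*visible*) [2]. Entanglement separates the two cases, because it halves the number of qubits needed to send a known state [3]. Khanian and Winter [4] found the whole qubit–ebit tradeoff for an encoder who holds, and must preserve, pure-state side information. These results concern noiseless channels.

For a noisy channel $\mathcal N$, the blind problem is solved by the quantum capacity $Q(\mathcal N)$ [5] and its extension to classical bits and ebits [6], [7]. The visible problem was raised by Bennett *et al.* [8], who defined remote state preparation capacities for strings of known $d$-dimensional states. With unlimited entanglement they obtained the entanglement-assisted classical capacity. Without entanglement, they observed that the answer lies between the quantum and classical capacities and can exceed the former. For arbitrary states of a large system, the case of noiseless resources was treated in [3], [9]. We know of no earlier solution for general channels at a limited entanglement rate, including rate zero.

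The following example shows the difficulty. Consider the channel $\mathrm{Sym}^2(\mathbb C^d)\to\mathbb C^d$ that discards one of two particles. It equals its own complement, so its quantum capacity is zero. Yet a sender who knows $\psi$, or has one spare copy, transmits it perfectly by inputting $\psi\otimes\psi$. No-cloning does not constrain such a sender, and the environment may learn as much as the receiver.

We prove that this advantage disappears when arbitrary states are sent over many uses of a fixed channel. The idea is to send a superposition of many independent branches. The environment cannot be informed about all of them, and a branch it knows little about yields a coherent code of small, but only subexponentially small, fidelity. We then adapt the blowing-up method behind the recent strong converse for the quantum capacity [10], [11].

**Further notation.** All systems are finite dimensional, and logarithms are binary. We write $S$ for the von Neumann entropy, $h$ for the binary entropy, $D$ for the relative entropy, and $I(J\rangle B)=-S(J|B)$. The fidelity of positive operators is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Maximally mixed states are denoted $\pi$, and $\Phi_K$ is a maximally entangled state of Schmidt rank $K$. For a vector $v$, not necessarily normalised, $v^J$ is the reduction of $|v\rangle\langle v|$ to $J$. We repeatedly use that every $\rho\ge0$ satisfies
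$$\rho^{XY}\le |X|\,\mathbb 1^X\otimes\rho^Y. \tag{1}$$

## II. Transmission assisted by entanglement

Let $\mathcal N:A\to B$ have the Stinespring isometry $U:A\hookrightarrow BW$. Alice receives $k$ copies of a Haar distributed pure state $\psi$ on $M=\mathbb C^d$, and an independent uniform message $y\in\mathcal Y$. She shares $\Phi_K^{A_0B_0}$ with Bob.

A code consists of encoding channels $\mathcal C_y:M^kA_0\to A^nA_1$ and a decoding channel $\mathcal D:B^nB_0\to\hat M\hat YB_1$, with $\mathcal N^{\otimes n}$ acting in between. If $\xi_{\psi,y}$ is the output, the fidelity of the code is
$$\overline F=\mathbb E_{\psi,y}\,F\big(\psi^{\hat M}\otimes|y\rangle\langle y|^{\hat Y}\otimes\Phi_L^{A_1B_1},\ \xi_{\psi,y}\big).$$
Its rates are
$$Q=\tfrac1n\log|M|,\qquad C=\tfrac1n\log|\mathcal Y|,\qquad E=\tfrac1n\log\tfrac KL,\qquad \kappa=\tfrac1n\log k .$$
Thus $E$ is the net consumption of entanglement. For sequences of codes we always assume $\log K=O(n)$.

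The blind case is $k=1$. We write $\kappa=\infty$ for the visible case, where the encoder $\mathcal C_{\psi,y}:A_0\to A^nA_1$ depends on $\psi$ in any measurable way. A visible encoder can simulate every other kind of side information about $\psi$.

Given $\kappa$, a triple $(Q,C,E)$ with $Q,C\geq 0$ is *achievable* if there are codes whose rates converge to these values and whose fidelity converges to $1$.

To describe the answer, consider all $r\geq1$ and all states
$$\omega^{XJB^r}=\sum_xp(x)|x\rangle\langle x|^X\otimes(\mathrm{id}\otimes\mathcal N^{\otimes r})\phi_x^{JA^r},\qquad \phi_x\text{ pure}. \tag{2}$$
Let $\mathcal I(\mathcal N)\subset\mathbb R^3$ be the closure of the set of points that, for some such $\omega$, are componentwise at most
$$\tfrac1r\big(I(XJ:B^r),\ \ I(J\rangle B^rX),\ \ I(X:B^r)+I(J\rangle B^rX)\big). \tag{3}$$

**Remark 1.** The blind case is known [6], [7]. For each state (2), one can asymptotically send $C_0=\frac1rI(X:B^r)$ bits and $Q_0=\frac1{2r}I(J:B^r|X)$ qubits per channel use, consuming $Q_0-\frac1rI(J\rangle B^rX)$ ebits. Combine this with teleportation if $Q>Q_0$, dense coding if $C>C_0$, and distribution of ebits through spare qubits. One obtains every triple with $Q,C\ge0$ and
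$$(C+2Q,\ Q-E,\ C+Q-E)\in\mathcal I(\mathcal N),$$
the qubits being sent with entanglement fidelity tending to $1$. ∎

## III. Complete rate region

We state the main result and prove its direct part. The converse follows after four lemmas.

**Theorem 2.** *For every finite-dimensional channel $\mathcal N$ and every $\kappa\in[0,\infty]$, a triple $(Q,C,E)$ with $Q,C\ge0$ is achievable if and only if*
$$\big(C+2Q-\min\{Q,\kappa\},\ \ Q-E,\ \ C+Q-E\big)\in\mathcal I(\mathcal N). \tag{4}$$
*If the rates of a sequence of codes converge to values violating (4), then $\limsup_n\frac1n\log\overline F<0$.*

*For finite $\kappa$, the region is the same if Alice also has to retain her $k-1$ spare copies with high fidelity.*

*Proof of achievability.* In the visible case Alice prepares $k=d$ copies herself, so let $k$ be finite. Take $d$ to be a power of two. As in [4], we compress by state splitting.

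Let $\Upsilon$ be the maximally entangled state between a reference $R$ and
$$\mathrm{Sym}^k(M)\subset M\otimes\mathrm{Sym}^{k-1}(M).$$
By Schur's lemma, its marginals on $M$ and on $\mathrm{Sym}^{k-1}(M)$ are maximally mixed. The ratio of the dimensions of the two symmetric subspaces is $s=(d+k-1)/k$. The decoupling theorem [12] therefore gives, for any chosen factor dimensions, a factorisation $M=M_1M_2$ with
$$\|\Upsilon^{RM_2}-\pi\otimes\pi\|_1^2\le 2s|M_2|^2/d .$$
Choose $|M_2|$ to be the largest power of two not exceeding $\max\{1,\sqrt{d/(sn)}\}$. The left-hand side is then at most $2/n$, since it vanishes if $|M_2|=1$. Moreover,
$$\tfrac1n\log|M_2|\to\beta:=\tfrac12\min\{Q,\kappa\}.$$

By Uhlmann's theorem, Alice can act on her input and her half of $\Phi_{|M_2|}$ to produce approximately $\Upsilon$, with $M_2$ already at Bob's side. She sends $M_1$, which is almost maximally mixed, and keeps $\mathrm{Sym}^{k-1}(M)$.

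The channel now has to achieve the blind triple $(Q-\beta,C,E-\beta)$. By Remark 1, this is possible under (4). Finally, measuring $R$ with the POVM proportional to $\bar\psi^{\otimes k}\,d\psi$ produces the Haar ensemble. By monotonicity, the average fidelity tends to $1$, even with the spare copies included. ∎

For the converse we run the code on inputs made of independent branches. For integers $m,N,b$, consider the states
$$|\psi_x\rangle=\bigotimes_{l=1}^m\Big(\frac1{\sqrt N}\sum_{j=1}^N|j\rangle|x_{lj}\rangle\Big),\qquad x\in[b]^{m\times N}\text{ uniform}, \tag{5}$$
in $(\mathbb C^N\otimes\mathbb C^b)^{\otimes m}\subseteq M$. Theorem 2 needs only $m=1$; larger $m$ is used in Section IV. The next definition treats this ensemble together with its analogue for copies.

**Definition 3.** A *branch* consists of a system $R$ in a state $\tau$, subspaces $R_\pm\subseteq R$, and an isometry $\iota:R_-\to R_+\otimes\mathbb C^b$, extended by zero to $R$. We use two types.

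* *Visible:* $R=R_\pm=\mathbb C^b$, $\tau=\pi$ and $\iota|z\rangle=|z\rangle|z\rangle$.
* *With $k$ copies:* $R_-=\mathrm{Sym}^k(\mathbb C^b)$, $R_+=\mathrm{Sym}^{k+1}(\mathbb C^b)$, $R=R_-\oplus R_+$ and $\tau=\frac12(\pi_-\oplus\pi_+)$. On $R_-$ we set $\iota=(b+k)^{-1/2}\sum_za_z^\dagger\otimes|z\rangle$, where $a_z^\dagger$ are bosonic creation operators.

Take $mN$ branches $R_{lj}$ of one type, jointly called $\mathbf R$, in the state $\boldsymbol\tau=\tau^{\otimes mN}$. For $\mathbf j\in[N]^m$, define operators from $\mathbf R$ to $\mathbf R\hat M$ by
$$T_{\mathbf j}=\bigotimes_l\big(|j_l\rangle\otimes\iota^{R_{lj_l}}\big),\qquad T=N^{-m/2}\sum_{\mathbf j}T_{\mathbf j},$$
where $T_{\mathbf j}$ is the identity on the other branches.

A *test code* is a code whose encoder receives a purifying system $\mathbf R'$ of $\mathbf R$ instead of copies of $\psi$. If $\xi_y$ is its output, including $\mathbf R$, its *score* is
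$$\mathbb E_y\operatorname{Tr}\,\xi_y\big(TT^\dagger\otimes|y\rangle\langle y|\otimes\Phi_L\big).$$

From now on put $s=|R_+|/|R_-|$. This is $1$ for the first type and $(b+k)/(k+1)$ for the second. We purify $\tau$ by $|\zeta\rangle^{RR'}=\sum_i\sqrt\tau|i\rangle\otimes|i\rangle$, using the standard or the occupation number basis. Both types have the following properties.

* The $T_{\mathbf j}$ are contractions with orthogonal ranges.
* We have $\iota^\dagger(\tau\otimes\mathbb 1)\iota\le\tau$, and $\tau$ is at most $1/|R_+|$ on $R_+$.
* The vector $|\chi\rangle=\iota|\zeta\rangle\in R_+\otimes\mathbb C^b\otimes R'_-$ has norm at most $1$. It is maximally entangled between $\mathbb C^b$ and a $b$-dimensional subspace of $R_+R'_-$.

**Lemma 4.** *A code of fidelity $\overline F$ yields a test code with the same $n,K,L,\mathcal Y$, as follows.*

1. *Suppose the code is visible, for the ensemble (5) or for $m$ independent Haar distributed letters of dimension $d\ge Nb$. Then a score of at least $\overline F^2$ is attained with visible branches.*
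2. *Suppose the code uses $k$ copies of a Haar distributed state of dimension $d\ge\max\{2,Nb\}$. Then a score of at least $\frac14(\overline F^2-\frac1d)$ is attained with $m=1$ and branches with $k$ copies.*

*Proof.* 1. Alice measures $\mathbf R'$ to obtain $x$ and encodes $\psi_x$. Since $TT^\dagger=\sum_x|x\rangle\langle x|\otimes\psi_x$, the score is the mean squared fidelity.

For Haar letters, rotate the letters of $\psi_x$ by independent Haar unitaries and let Bob undo the rotation. Some fixed choice of unitaries does at least as well as the average.

2\. For a unitary $u$, precede the code by $u^{\otimes k}$ and follow it by $u^\dagger$. Project the output onto $|y\rangle|\Phi_L\rangle$, and average over $y$ and Haar distributed $u$. This defines a covariant, trace non-increasing, completely positive map $\mathcal M$ from $\mathrm{Sym}^k(\mathbb C^d)$ to $\mathbb C^d$.

By Pieri's rule, $\overline{\mathrm{Sym}^k(\mathbb C^d)}\otimes\mathbb C^d$ has two inequivalent irreducible components. The projectors onto them are proportional to the Choi operators of two channels. One is the reduction $\mathcal M_1$ to a single particle; call the other $\mathcal M_2$. Hence
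$$\mathcal M=p_1\mathcal M_1+p_2\mathcal M_2,\qquad p_i\ge0,\quad p_1+p_2\le1 .$$
The completely depolarising channel is a mixture of $\mathcal M_1$ and $\mathcal M_2$. So $\mathcal M_2$ has mean squared fidelity at most $1/d$, and $p_1\ge\overline F^2-1/d$.

View $\mathbf R'$ as a subspace of the Fock space over $\mathbb C^N\otimes\mathbb C^b$. Its total particle number $\hat k$ lies between $Nk$ and $N(k+1)$. Alice measures $\hat k$, keeps $k$ particles, and feeds them to the rotated code. If the code is replaced by $\mathcal M_1$, the output on $\mathbf R\hat M$ has the purification
$$|\Psi\rangle=\sum_{j,z}\big(a_{jz}\hat k^{-1/2}\big)^{\mathbf R'}|\zeta\rangle^{\otimes N}|j,z\rangle .$$

Transposing the creation operators from $R$ to $R'$ gives
$$|\chi\rangle=\frac1{\sqrt{2(k+1)}}\sum_za_z^{R'}|\Phi\rangle^{R_+R'_+}|z\rangle .$$
Therefore $\langle\zeta|^{\otimes N}T_j^\dagger|\Psi\rangle$ is the average of $\frac12\sqrt{(k+1)/\hat k}$ over the particle numbers in the other branches. This is at least $1/(2\sqrt N)$. Summing over $j$ gives $\|T^\dagger\Psi\|\ge\frac12$.

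The score averaged over $u$ is thus at least $p_1/4$, and we fix a good $u$. ∎

Next we record a vector form of the substate theorem of Jain, Radhakrishnan and Sen [13].

**Lemma 5.** *Let $|e\rangle^{HH'}$ and $|\bar e\rangle^{HH''}$ purify states $\rho$ and $\sigma$ on $H$. For every $t>0$ there is a contraction $V:H''\to H'$ with*
$$\|e-2^{t/2+1}V\bar e\|^2\le D(\rho\|\sigma)/t .$$

*Proof.* Put $\lambda=2^{t+2}$, and let $\theta$ be the positive part of $\rho-\lambda\sigma$. Let $p$ and $q$ be the weights of $\rho$ and $\sigma$ on the support of $\theta$, so that $p\ge\lambda q$. By data processing,
$$D(\rho\|\sigma)\ge p\log(p/q)-p/\ln2\ge pt .$$
Thus $\operatorname{Tr}\theta\le p\le D(\rho\|\sigma)/t$.

Let $|\vartheta\rangle$ purify $\theta$. Then $\sqrt\lambda|\bar e\rangle\oplus|\vartheta\rangle$ purifies $\lambda\sigma+\theta\ge\rho$. So a contraction $(V,V')$ on the purifying space maps this vector to $|e\rangle$. The error term satisfies $\|V'\vartheta\|^2\le\operatorname{Tr}\theta$. ∎

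The following lemma is the main step. Its counting argument is in the spirit of the random access code bound [14]. Let $P=(UU^\dagger)^{\otimes n}$ be the projector on $B^nW^n$ onto the possible outputs of the channel.

**Lemma 6.** *Consider a test code with score at least $f>0$. Put*
$$\mu=\frac{s^mK}{L},\qquad\nu=\frac{b^mL}{K},\qquad g=\log\big(2|A|^{2n}|M|\big),\qquad a=\frac f4\,N^{-m/2}\,2^{-2g/(Nf^2)} .$$
*There are systems $J$ and $G'$, with $|J|=b^mKL$, and vectors $v_y,w_y\in JB^nW^nG'$ of norm at most $1$, such that:*

1. *$Pv_y=v_y$ and $v_y^J\le\mathbb 1/\mu$;*
2. *$\sum_yF(w_y^{JB^n},\mathbb 1^J\otimes\sigma)^2\le1/\nu$ for every state $\sigma$ on $B^n$;*
3. *$\operatorname{Re}\mathbb E_y\langle w_y|v_y\rangle\ge a$.*

*Proof.* Dilate the encoder, with environment $W_A$, and let $\Omega_y$ be the global pure state after the channel. Dilate the decoder to an isometry $U_B$ with environment $W_B$. Write $G=W^nW_B$ and $|\Theta_y\rangle=|y\rangle|\Phi_L\rangle$. Define vectors in $\mathbf RGW_A$ by
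$$|\varphi_{\mathbf jy}\rangle=T_{\mathbf j}^\dagger\langle\Theta_y|U_B|\Omega_y\rangle,\qquad |e_y\rangle=N^{-m/2}\sum_{\mathbf j}|\varphi_{\mathbf jy}\rangle .$$
The score equals $\mathbb E\|e_y\|^2$, and $\sum_{\mathbf j}T_{\mathbf j}T_{\mathbf j}^\dagger\le\mathbb 1$. Hence, for uniform $\mathbf j$ and $y$,
$$\mathbb E\langle e_y|\varphi_{\mathbf jy}\rangle\ge fN^{-m/2},\qquad\mathbb E\|\varphi_{\mathbf jy}\|^2\le N^{-m}. \tag{6}$$

*The environment knows little about a random branch.* The encoder leaves $\mathbf RB_0$ in the state $\boldsymbol\tau\otimes\pi$. By (1), the state of $\mathbf RB_0A^n$ is at most $|A|^{2n}\boldsymbol\tau\otimes\pi\otimes\pi$. Apply the channel and the decoder, and use (1) on $\hat M$. The state of $\mathbf R\hat MG$ is then at most
$$|A|^{2n}|M|\,\boldsymbol\tau\otimes\mathbb 1^{\hat M}\otimes\sigma^G$$
for some state $\sigma^G$. Projecting onto $\Theta_y$ only decreases this marginal. Also, because the vectors $|\mathbf j\rangle$ are orthogonal,
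$$T^\dagger(\boldsymbol\tau\otimes\mathbb 1)T=N^{-m}\sum_{\mathbf j}T_{\mathbf j}^\dagger(\boldsymbol\tau\otimes\mathbb 1)T_{\mathbf j}\le\boldsymbol\tau .$$
It follows that $e_y^{\mathbf RG}\le2^{g-1}\boldsymbol\tau\otimes\sigma^G$.

Let $\hat e_y$ be the normalisation of $e_y$; messages with $e_y=0$ contribute nothing below. Replacing $\sigma^G$ by the actual marginal only lowers the relative entropy, so
$$\|e_y\|^2\,D\big(\hat e_y^{\mathbf RG}\,\big\|\,\boldsymbol\tau\otimes\hat e_y^G\big)\le\|e_y\|^2\log\frac{2^{g-1}}{\|e_y\|^2}\le g .$$
This relative entropy is superadditive over disjoint groups of branches, by subadditivity of $S(\cdot|G)$.

Let $R_{\mathbf j}=R_{1j_1}\cdots R_{mj_m}$. The $N$ simultaneous cyclic shifts of the entries of $\mathbf j$ partition $\mathbf R$ into such groups. Thus
$$\mathbb E_{\mathbf j}\,\|e_y\|^2\,D\big(\hat e_y^{R_{\mathbf j}G}\,\big\|\,\tau^{\otimes m}\otimes\hat e_y^G\big)\le g/N .$$

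*Removing this knowledge.* Let $|\bar e_y\rangle^{GG'}$ purify $e_y^G$. Apply Lemma 5 with $H=R_{\mathbf j}G$ and $t=4g/(Nf^2)$. It gives contractions $V_{\mathbf jy}$, from fresh systems $R'^mG'$ to $W_A$ and the branches outside $R_{\mathbf j}$, with
$$\mathbb E\,\big\|e_y-2^{t/2+1}V_{\mathbf jy}(\zeta^{\otimes m}\otimes\bar e_y)\big\|^2\le f^2/4 .$$
By (6) and the Cauchy–Schwarz inequality,
$$\operatorname{Re}\mathbb E\,\langle\zeta^{\otimes m}\otimes\bar e_y|V_{\mathbf jy}^\dagger|\varphi_{\mathbf jy}\rangle\ge2^{-t/2-1}\,\frac f2\,N^{-m/2}=a. \tag{7}$$
Fix a $\mathbf j$ for which this holds on average over $y$.

*The two families of vectors.* Let $Z\subseteq(R_+R'_-)^m$ be the support of the marginal of $\chi^{\otimes m}$. It has dimension $b^m$. Denote its projector by $\Pi_Z$, set $J=ZA_1B_0$, and define
$$|v_y\rangle=\Pi_ZV_{\mathbf jy}^\dagger|\Omega_y\rangle,\qquad|w_y\rangle=U_B^\dagger\big(|\mathbf j\rangle|\chi\rangle^{\otimes m}|\Theta_y\rangle|\bar e_y\rangle\big).$$
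The operator $V_{\mathbf jy}^\dagger$ acts on systems untouched by $T_{\mathbf j}$, $\Theta_y$, $U_B$ and $P$. So (7) is point 3, and $Pv_y=v_y$.

After projecting $V_{\mathbf jy}^\dagger\Omega_y$ onto $(R_+R'_-)^m$, its marginal on $R_+^mB_0$ is at most $\mathbb 1/(|R_+|^mK)$. By (1), including $(R'_-)^mA_1$ multiplies this bound by at most $|R_-|^mL$. Restricting to $Z$ preserves the bound, which proves point 1.

For point 2, let $\Gamma_y$ project onto the direction of $|\mathbf j\rangle|\chi\rangle^{\otimes m}|\Theta_y\rangle$ and act as the identity on $W_B$. Maximal entanglement gives
$$\operatorname{Tr}_{ZA_1}\Gamma_y\le|y\rangle\langle y|\otimes\mathbb 1/(b^mL).$$
Using $F(U_B^\dagger\rho U_B,\rho')=F(\rho,U_B\rho'U_B^\dagger)$ and Cauchy–Schwarz, we get
$$F(w_y^{JB^n},\mathbb 1\otimes\sigma)^2\le\operatorname{Tr}\,\Gamma_y\big(\mathbb 1^{ZA_1}\otimes U_B(\mathbb 1^{B_0}\otimes\sigma)U_B^\dagger\big).$$
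The sum over $y$ is at most $K/(b^mL)=1/\nu$. ∎

So far the product structure of the channel has not been used. It now serves to merge $v$ and $w$ into one channel output having the properties of both. The replacement of $P$ by a low-degree polynomial follows the blowing-up approach of Beigi and Tomamichel [11]; see also Cheng and Tomamichel [10].

We need the following consequence of [15]. There is a constant $c_0\ge1$ such that, for $2^{-n}\le\epsilon\le\frac13$, some real polynomial $q$ of degree at most $c_0\sqrt{n\log(1/\epsilon)}$ satisfies
$$q(0)=1,\qquad |q(i)|\le\epsilon\quad(i=1,\dots,n).$$

**Lemma 7.** *Let vectors of norm at most $1$ satisfy points 1–3 of Lemma 6. Put*
$$\ell=\max\{3,\log(|\mathcal Y||J||B|^n)\},\qquad\delta=\frac1n\log\frac{2\ell}a,\qquad\gamma=c_0\sqrt\delta,$$
*and assume $\gamma\le\frac12$. Then*
$$\tfrac1n\big(\log(\mu\nu|\mathcal Y|),\ \log\nu,\ \log(\nu|\mathcal Y|)\big)-\Delta\cdot(1,1,1)\in\mathcal I(\mathcal N), \tag{8}$$
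*where $\Delta=2h(\gamma)+2\gamma\log(2|B|^2)+6\delta=O\big(\sqrt\delta\log\frac1\delta\big)$.*

*Proof.* Let $\Pi_y$ be the spectral projector of $w_y^J$ for the eigenvalues at most $4/(a^2\mu)$. Its complement has rank at most $a^2\mu/4$, so point 1 gives $\|(\mathbb 1-\Pi_y)v_y\|\le a/2$. By points 1 and 3, the vectors $u_y=P\Pi_yw_y$ therefore satisfy
$$\mathbb E\|u_y\|^2\ge\frac{a^2}4,\qquad u_y^J\le\frac4{a^2\mu}\mathbb 1 .$$
Let $\omega$ be the state proportional to $\sum_y|y\rangle\langle y|^Y\otimes|u_y\rangle\langle u_y|$. Then $\omega^{YJ}\le16\cdot\mathbb 1/(a^4\mu|\mathcal Y|)$, whence
$$S(J|Y)_\omega\ge\log\mu-4\log(2/a). \tag{9}$$

*Approximating $P$.* Let $P_i$ be $UU^\dagger$ on $B_iW_i$, and let $H=\sum_i(\mathbb 1-P_i)$. Take the polynomial $q$ for $\epsilon=a/(2\ell)$, and set $\tilde P=q(H)$. Then $\|\tilde P-P\|\le\epsilon$. Newton's interpolation formula gives
$$\tilde P=\sum_{r\le\gamma n}q_r\sum_{|I|=r}\ \prod_{i\in I}(\mathbb 1-P_i),$$
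where $I$ ranges over subsets of $[n]$ and $q_r$ is the $r$-th finite difference of $q$ at $0$. In particular $|q_r|\le2^r$.

Each $\mathbb 1-P_i$ is a sum of $|B|^2$ tensor products of contractions on $B_i$ and $W_i$. Hence $\tilde P$ is a linear combination of tensor products of contractions on $B^n$ and $W^n$, with total absolute weight at most
$$\Lambda=2^{nh(\gamma)}(2|B|^2)^{\gamma n}.$$

For a family $w=(w_y)$, define
$$\|w\|_*=\max_\sigma\Big(\sum_yF(w_y^{JB^n},\mathbb 1\otimes\sigma)^2\Big)^{1/2}.$$
Each fidelity here is the sum of the Schmidt coefficients of $\sqrt\sigma|w_y\rangle$ across the cut $JB^n:W^nG'$. So $\|\cdot\|_*$ is a norm, and it does not increase under $y$-dependent contractions on $J$ or $W^n$. Nor does it increase under a fixed contraction $O$ on $B^n$, which replaces $\sigma$ by $O^\dagger\sigma O$. By point 2, the family $\tilde u_y=\tilde P\Pi_yw_y$ thus satisfies
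$$\|\tilde u\|_*^2\le\Lambda^2/\nu .$$
Moreover, $\mathbb E\|\tilde u_y\|^2\ge(a/2-\epsilon)^2\ge a^2/16$.

*Entropy bounds.* Define $\tilde\omega$ from $\tilde u$ in the same way as $\omega$ from $u$, and let $\tilde p$ be its distribution on $Y$. For arbitrary states $\sigma_y$, the inequality $D\ge-2\log F$ and Cauchy–Schwarz give
$$D\Big(\tilde\omega^{YJB^n}\Big\|\sum_y\tilde p(y)|y\rangle\langle y|\otimes\mathbb 1\otimes\sigma_y\Big)\ge-\log\Big(\frac{16}{a^2|\mathcal Y|}\sum_yF(\tilde u_y^{JB^n},\mathbb 1\otimes\sigma_y)^2\Big).$$
We make two choices of $\sigma_y$.

* If $\sigma_y=\tilde\omega^{B^n}$ for all $y$, the left-hand side is $S(B^n)-S(JB^n|Y)$. The sum on the right is at most $\Lambda^2/\nu$.
* If $\sigma_y$ is the state of $B^n$ conditioned on $y$, the left-hand side is $I(J\rangle B^nY)$. Each term of the sum is at most $\Lambda^2/\nu$.

The trace distance between $\omega$ and $\tilde\omega$ is at most $2\epsilon/a=1/\ell$. By the Fannes–Audenaert inequality, their entropies on any subsystem of $YJB^n$ differ by at most $2$. We conclude that, for $\omega$,
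$$
\begin{aligned}
I(J\rangle B^nY)&\ge\log\nu-2\log(4\Lambda/a)-4,\\
S(B^n)-S(JB^n|Y)&\ge\log(\nu|\mathcal Y|)-2\log(4\Lambda/a)-6 .
\end{aligned}
$$
The second left-hand side equals $I(Y:B^n)+I(J\rangle B^nY)$. Adding (9) to it gives a lower bound on $I(YJ:B^n)$. In all three bounds the loss is at most
$$2\log\Lambda+6\log(1/a)+14\le n\Delta .$$

Finally, $Pu_y=u_y$, so each $u_y$ is the image under $U^{\otimes n}$ of a vector in $JA^nG'$. Measure $G'$ in a basis, and let $X$ consist of $Y$ and the outcome. The resulting state has the form (2). By strong subadditivity, passing from $Y$ to $X$ decreases none of the three quantities in (3). ∎

*Proof of the converse part of Theorem 2.* Suppose the rates converge and $\overline F=2^{-o(n)}$ along a subsequence. It suffices to deduce (4).

First let $Q>0$. Put
$$f=\tfrac14\big(\overline F^2-\tfrac1d\big),\qquad m=1,\qquad N=\lceil n/f^2\rceil,\qquad b=\lfloor d/N\rfloor .$$
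Then $f=2^{-o(n)}$ and $N=2^{o(n)}$. Lemma 4 provides a test code with score at least $f$. Since $g$ and $\ell$ are $O(n)$, we have $a=2^{-o(n)}$ in Lemma 6, and $\Delta\to0$ in Lemma 7. Furthermore,
$$\mu\nu=bs,\qquad\tfrac1n\log b\to Q,\qquad\tfrac1n\log s\to Q-\min\{Q,\kappa\},\qquad\tfrac1n\log\nu\to Q-E .$$
As $\mathcal I(\mathcal N)$ is closed, the limit of (8) is (4).

If $Q=0$, Alice generates $\psi$ herself. Bob discards his estimate of it and prepares the single state (5) with $m=b=1$. This is a test code with visible branches and score at least $f=\overline F^2$. The same argument applies, again with $N=\lceil n/f^2\rceil$. ∎

## IV. Known states without entanglement

In this section Alice knows the state, and $K=L=|\mathcal Y|=1$. We consider the supremum of the rates $\frac1n\log|M|$ attainable with $\overline F\to1$, for three ensembles:

* $Q_{\rm vis}(\mathcal N)$, for the Haar ensemble on $M$;
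* $Q_N(\mathcal N)$, for the ensemble (5) with $m=1$, fixed $N$ and growing $b$;
* $Q^{(d)}(\mathcal N)$, for a growing number $m$ of independent Haar distributed letters of fixed dimension $d$.

Note that $Q_1$ is the classical capacity. With worst-case instead of average fidelity, $Q^{(d)}$ becomes the remote state preparation capacity of [8].

**Theorem 8.** *For every finite-dimensional channel, $Q_{\rm vis}(\mathcal N)=Q(\mathcal N)$. Moreover, as $N,d\to\infty$,*
$$0\le Q_N(\mathcal N)-Q(\mathcal N)\le O\Big(\frac{\log N}{\sqrt N}\Big),$$
$$0\le Q^{(d)}(\mathcal N)-Q(\mathcal N)\le O\Big(\frac{(\log\log d)^{3/2}}{\sqrt{\log d}}\Big),$$
*with constants depending only on $|A|$ and $|B|$. The same statements hold for worst-case fidelity.*

*Proof.* Below the quantum capacity, all states of a subspace can be sent with uniformly high fidelity [5], [16]. This gives the lower bounds. For the upper bounds it is enough to consider average fidelity.

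The second coordinate of every point of $\mathcal I(\mathcal N)$ is at most $Q(\mathcal N)$, because $I(J\rangle B^rX)$ is an average of coherent informations. So Theorem 2 gives $Q_{\rm vis}\le Q(\mathcal N)$.

For the other two ensembles, every channel input is at most $\mathbb 1^{A^n}$, which implies $\overline F^2\le|A|^n\|\mathbb E\psi\|$. The norm $\|\mathbb E\psi\|$ is at most $1/b$ in the first case and equals $d^{-m}$ in the second. Hence the limiting rate is at most $\log|A|$, and $\limsup g/n\le3\log|A|$. Lemmas 4, 6 and 7, with $f\to1$, now give
$$\frac mn\log b\le Q(\mathcal N)+O\Big(\sqrt\delta\log\frac1\delta\Big),\qquad\delta\le\frac{m\log N}{2n}+\frac{6\log|A|}N+o(1),$$
whenever $\delta$ is small enough.

For $Q_N$ we have $m=1$, so $\delta=O(1/N)$ in the limit. For $Q^{(d)}$ choose $N=\lceil\log d\rceil$ and $b=\lfloor d/N\rfloor$. Then both $\delta$ and $1-\log b/\log d$ are $O(\log\log d/\log d)$ in the limit. ∎

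A sender who knows the state could also describe it over a classical side channel. Above the quantum capacity, this succeeds only if the side channel carries about as many bits as a full description. For noiseless quantum resources, this dichotomy was found in [9].

**Theorem 9.** *Let $Q>Q(\mathcal N)$ and $d=\lceil2^{nQ}\rceil$. There is a $c>0$ with the following property for all large $n$. Every unassisted visible code for the Haar ensemble on $\mathbb C^d$ that uses $\mathcal N^{\otimes n}$ and $t\ge1$ additional noiseless forward classical bits has*
$$\overline F\le2^{-cn}+O\big(\sqrt{t/d}\big).$$

*Proof.* For each value $i$ of the classical message, let $U_i$ be a dilation of Bob's decoder. The best fidelity Alice can obtain with this decoder is the operator norm
$$F_i(\psi)=\big\|\langle\psi|^{\hat M}U_iU^{\otimes n}\big\| .$$
Theorem 2, applied to a sequence of nearly optimal codes without the side channel, shows that $\mathbb EF_i\le2^{-cn}$ uniformly over all decoders.

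Each $F_i$ is $1$-Lipschitz on the unit sphere. By Lévy's lemma it is subgaussian about its mean, with variance parameter $O(1/d)$. Since there are $2^t$ values of $i$,
$$\overline F\le\mathbb E\max_iF_i\le2^{-cn}+O\big(\sqrt{t/d}\big).\qquad∎$$

## V. Discussion

Theorem 2 is a separation theorem. For Haar distributed states, it is optimal to compress with the help of the side information and then to use a blind channel code. In particular, a known qubit can be replaced by half an unknown qubit and half an ebit, which is one of Harrow's coherent bits [17]. That this resource suffices was known [3], [17]. Our converse shows that no finite-dimensional memoryless channel delivers known qubits more cheaply. For $\kappa=0$, it gives an exponential strong converse for the tradeoff region of [6], [7] with $Q,C\geq0$.

The regularisation in (4) is the same as in the blind problem, and it disappears for degradable channels when $C=0$. Write $I(\rho)$ and $I_c(\rho)$ for the mutual and coherent information of $\mathcal N$ on the input $\rho$.

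**Corollary 10.** *For a degradable channel, $C=0$ and $E\ge0$, the largest achievable rate is*
$$Q=\max_\rho\,\min\Big\{I_c(\rho)+E,\ \ \tfrac12\big(I(\rho)+\kappa\big),\ \ I(\rho)\Big\}.$$

*Proof.* For such channels, $I$ and $I_c$ are both concave and subadditive [18]. Together with data processing, this bounds the first two entries of (3) by $I(\rho)$ and $I_c(\rho)$, where $\rho$ is the average single-letter input. These values are attained with $r=1$ and trivial $X$. For $C=0$ the third constraint is redundant. ∎

For example, the qubit erasure channel with erasure probability $p\le\frac12$ has
$$Q=\min\{1-2p+E,\ \ 1-p+\kappa/2,\ \ 2-2p\}.$$

We end with three questions.

First, what is $Q^{(d)}$ at fixed $d$? The example in Section I has $Q(\mathcal N)=0$ and $Q^{(d)}\ge\log d$. So separation fails in general for memoryless sources with a fixed letter dimension, and the limit in Theorem 8 cannot be omitted. We do not know whether the speeds of convergence in that theorem are optimal.

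Secondly, does knowing the state increase the capacity when two-way classical communication of linear length is free? Our proof uses the forward structure of the code.

Thirdly, Theorem 2 shows that the fidelity decays exponentially outside the region. What is the exact exponent, and how does it depend on $\kappa$?
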